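# Optimal Constants for Ideal Denoising in Sub-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrando and Pyke proved that best-basis thresholding in a library with $M$ vectors comes within a factor $64+320\log M$ of the oracle risk, with high probability, under strict sub-Gaussian white noise. We show that the best possible factor at their confidence level is $(6+4\sqrt2+o(1))\log M$. It is attained for every sub-Gaussian noise vector by averaging several runs of the best-basis algorithm. For the expected error we obtain the factor $(2.58+o(1))\log M$. The same proof lowers from $4$ to $2.6$ the constant in the sharp oracle inequality for aggregation under sub-Gaussian noise.

*Key words:* Signal denoising. Libraries of bases. Sharp oracle inequalities. Aggregation. Sub-Gaussian noise.

## 1. Introduction

This paper is about the cost of imitating an oracle in denoising. We observe $y=s+z$ in $\mathbb R^n$ and have a library $\mathcal L$ of orthonormal bases containing $M$ distinct vectors. An oracle who knows $s$ can choose the best basis and the coefficients to keep, and incurs a risk $\mathcal R^\star(s,\mathcal L)$. We ask for the smallest $C$ such that some estimator satisfies

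$$\|\hat s-s\|^2\le C\,\mathcal R^\star(s,\mathcal L)\tag{1}$$

with high probability, for every $s$.

Donoho and Johnstone [2] obtained $C=O(\log M)$ for Gaussian noise. Ferrando and Pyke [1] extended this to strict sub-Gaussian white noise and improved the parameters, reaching $C=64+320\log M$. Work on aggregation, reviewed in Section 2, gives inequalities with constant one in front of the approximation error. These have the right order in $M$, but they do not identify the best constant in (1).

We prove two improvements. Both hold for every sub-Gaussian noise vector, with no strictness, whiteness or independence assumption.

The first settles the constant in the theorem of [1]. At the confidence level used there, (1) holds with $C=(6+4\sqrt2+o(1))\log M\approx11.66\log M$ (Theorem 3). No estimator does better, even for Gaussian noise and the wavelet packet library (Theorem 4). We also find the exact constant for a continuum of other confidence levels. Coming within a factor $1+O(\varepsilon)$ of the optimal constant takes $O(\varepsilon^{-2})$ runs of the best-basis algorithm.

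The second concerns the expected error, and the error at any fixed confidence level. For general sub-Gaussian noise, the smallest remainder we know of in the literature is $4\sigma^2\log M$, obtained for $M$ fixed candidate vectors [9]. Theorem 5 replaces $4$ by $2.58+o(1)$ for arbitrary affine subspaces, and hence for libraries. The lower bound here is $2$, and we do not close the remaining gap.

The two proofs are different. The first adapts greedy $Q$-aggregation [8, 9] to a library. We add a flat charge for every nonzero candidate, and in the critical case we compare with a deliberately lengthened oracle vector. The second bounds the Bayes risk through the Markov chain that alternates between drawing data and drawing from the posterior. Each step of the chain gives an inequality on the noise, while the entropy is paid only once for all the steps.

Section 2 recalls earlier results and Section 3 states the noise hypothesis. Section 4 treats the high probability inequality and Section 5 the expected error. Section 6 discusses what is left open. Appendix A contains the facts about the noise and Appendix B two deterministic lemmas.

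## 2. Summary of Known Results

Write $v_i[\mathcal B]$ for the coordinates of $v$ in the basis $\mathcal B$. Let $\mathcal M$ be the set of vectors occurring in $\mathcal L$, with $M=\#\mathcal M\ge2$. Let $N(\theta)$ be the least number of nonzero coordinates of $\theta$ in a basis of $\mathcal L$. For $\Lambda>0$ put

$$\mathcal E_\Lambda(v)=\min_{\mathcal B\in\mathcal L}\sum_i\min(v_i^2[\mathcal B],\Lambda).$$

Let $T_\Lambda(v)$ be the result of hard thresholding $v$ at level $\sqrt\Lambda$ in a minimizing basis. Ties are always broken in a fixed order. Minimizing coordinate by coordinate, and then over bases, gives

$$\mathcal E_\Lambda(v)=\min_{\theta}\{\|\theta-v\|^2+\Lambda N(\theta)\},\quad\text{attained at }\theta=T_\Lambda(v).\tag{2}$$

For wavelet packets, $T_\Lambda$ costs $O(n\log n)$ operations [4]. The oracle risk at noise level $\sigma$ is $\mathcal R^\star(s,\mathcal L)=\mathcal E_{\sigma^2}(s)$. For $\Lambda\ge\sigma^2$ we have $\mathcal E_\Lambda(s)\le(\Lambda/\sigma^2)\mathcal R^\star(s,\mathcal L)$.

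### 2.1. Selection of a basis

**Theorem 1** ([1, Theorem 3]). *Let $z$ be strict sub-Gaussian white noise of variance $\sigma^2$, let $M\ge15$ and $\lambda>2$. Put $\Lambda'=4\lambda\sigma^2(1+5\log M)$ and $j_0'=\max(N(T_{\Lambda'}(s)),1)$. With probability at least $1-e/M^{j_0'}$,*

$$\|T_{\Lambda'}(y)-s\|^2\le\frac{2\lambda}{\lambda-2}\,\mathcal E_{\Lambda'}(s).$$

The best factor this gives in (1) is $64(1+5\log M)$, at $\lambda=4$. For Gaussian noise, the theory of Birgé and Massart [5] allows smaller thresholds, still with a leading constant larger than one. See [6] for its application to libraries.

### 2.2. Aggregation

Averaging removes the leading constant. For Gaussian noise, Leung and Barron [7] combine projections with prior weights $\pi_j$ at an expected cost of $4\sigma^2\log(1/\pi_j)$. The result closest to ours is due to Dai, Rigollet and Zhang.

**Theorem 2** ([9, Corollary 3.1]). *Let $z$ have independent sub-Gaussian coordinates with variance proxy $\sigma^2$. Given fixed vectors $\theta_j$ and a prior $\pi$, the $Q$-aggregate $\tilde s$ satisfies*

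$$\|\tilde s-s\|^2\le\min_j\{\|\theta_j-s\|^2+4\sigma^2\log(1/\pi_j)\}+4\sigma^2x$$

*with probability at least $1-e^{-x}$. The same bound with $x=0$ holds in expectation.*

For projections in Gaussian noise, deviation bounds are known with remainder $20\sigma^2(\log(1/\pi_j)+x)$ plus a dimension term [10], and with remainder $30\sigma^2(2\log(1/\pi_j)+x)$ [11]. Non-Gaussian noise is treated in [11, 12, 13].

For exactly Gaussian noise, the identity of Guo, Shamai and Verdú [14] bounds the Bayes risk by $2\sigma^2$ times the entropy of the signal. That identity is not available for sub-Gaussian noise. Comparison with a Gaussian vector in convex order must, in general, inflate the variance by a factor of at least $1.328^2$ [15].

## 3. Sub-Gaussian Noise

**Definition 1.** We write $z\in SG(\sigma)$ if $\mathbb E\exp\langle u,z\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u\in\mathbb R^n$.

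The strict sub-Gaussian white noise of [1] is the special case in which the covariance of $z$ equals $\sigma^2I$. Definition 1 also admits colored noise and arbitrary independent, bounded, centered coordinates. The quantity $\mathcal R^\star$ is always computed with the parameter $\sigma$. Our estimators use $\sigma$ and nothing else about the law of $z$.

## 4. Library of Bases and Sub-Gaussian Noise

Fix a confidence parameter $\beta>0$, where Theorem 1 corresponds to $\beta=1$. Fix also $\varepsilon\in(0,1)$, and set

$$q=1-\varepsilon,\qquad h=\frac{4\sigma^2}{q^2},\qquad \ell=\log M+\tfrac12\log\frac1\varepsilon,$$

$$\gamma(\beta)=2\big(\sqrt\beta+\sqrt{1+\beta}\big)^2,\qquad\Lambda=\frac{\gamma(\beta)\,\sigma^2\ell}{q^2}.$$

Define $\operatorname{pen}(0)=0$ and $\operatorname{pen}(\theta)=h\ell\,(N(\theta)+\beta)$ for $\theta\ne0$.

Let $L=\lceil16/\varepsilon^2\rceil$ and $x_0=0$. For $l=1,\dots,L$, put $\alpha_l=2/(l+1)$ and $b_l=(1-\alpha_l)/2$, and define

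$$\theta_l\in\arg\min_\theta\{\|\theta-y\|^2-b_l\|\theta-x_{l-1}\|^2+\operatorname{pen}(\theta)\},\qquad x_l=(1-\alpha_l)x_{l-1}+\alpha_l\theta_l.\tag{3}$$

The estimator is $\hat s=x_L$. This is the greedy scheme GMA-0 of [9], run over all of $\mathbb R^n$ with our penalty. Completing the square and using (2), we may take for $\theta_l$ the better of $0$ and

$$T_{h\ell/(1-b_l)}\Big(\frac{y-b_lx_{l-1}}{1-b_l}\Big).$$

Each step is therefore one run of the best-basis algorithm.

Put $s^o=T_\Lambda(s)$ and $j_0=\max(N(s^o),1)$. Our first main result follows.

**Theorem 3.** *Let $y=s+z$ with $z\in SG(\sigma)$, and let $\beta\ge1/3$. With probability at least $1-e/M^{\beta j_0}$,*

$$\|\hat s-s\|^2\le\min_{\mathcal B\in\mathcal L}\sum_i\min(s_i^2[\mathcal B],\Lambda)\le\frac{\gamma(\beta)\,\ell}{(1-\varepsilon)^2}\,\mathcal R^\star(s,\mathcal L).\tag{4}$$

*Moreover, for every $\theta\in\mathbb R^n$ and $x>0$, with probability at least $1-e^{1-x}$,*

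$$\|\hat s-s\|^2\le\|\theta-s\|^2+\operatorname{pen}(\theta)+hx.\tag{5}$$

*Proof.* Fix a deterministic $\theta$ and write

$$W(\theta')=2\langle z,\theta'-\theta\rangle-\frac q2\|\theta'-\theta\|^2.$$

Lemma 3 in Appendix B gives

$$\|\hat s-s\|^2\le\|\theta-s\|^2+\operatorname{pen}(\theta)+\sup_{\theta'}\{W(\theta')-\operatorname{pen}(\theta')\}.\tag{6}$$

For nonempty $S\subset\mathcal M$, let $W_S$ be the supremum of $W$ on $\operatorname{span}S$. Lemma 1 in Appendix A, applied to the affine subspace $(2/h)(\operatorname{span}S-\theta)$, gives $\mathbb Ee^{W_S/h}\le\varepsilon^{-|S|/2}$. By Markov's inequality,

$$P\big(W_S>h(\ell|S|+x)\text{ for some }S\neq\emptyset\big)\le e^{-x}\sum_{S\ne\emptyset}M^{-|S|}\le(e-1)e^{-x}.$$

Outside this event, $W(\theta')-\operatorname{pen}(\theta')\le h(x-\beta\ell)$ for all $\theta'\ne0$.

For $\theta'=0$, put $t=\sqrt{hx/2}$. With probability at least $1-e^{-x}$ we have $-\langle z,\theta\rangle\le\sigma\sqrt{2x}\,\|\theta\|=qt\|\theta\|$, and then

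$$W(0)\le q\big[2t^2-\tfrac12(\|\theta\|-2t)^2\big].$$

Thus, with probability at least $1-e^{1-x}$,

$$\|\hat s-s\|^2\le\|\theta-s\|^2+\operatorname{pen}(\theta)+\max\Big\{h(x-\beta\ell),\;q\big[2t^2-\tfrac12(\|\theta\|-2t)^2\big]\Big\}.\tag{7}$$

Since $2t^2=hx$, this proves (5).

To prove (4), take $x=\beta j_0\ell$, so that $e^{1-x}\le e/M^{\beta j_0}$. Put

$$t_+=\sqrt{h\ell(1+\beta)/2},\qquad t_-=\sqrt{h\ell\beta/2}.$$

Then $\Lambda=(t_++t_-)^2$, and the condition $\beta\ge1/3$ says that $t_+\le2t_-$. Let $k=N(s^o)$. By (2), we must bound the error by $\|s^o-s\|^2+k\Lambda$.

*Case $k=0$.* Take $\theta=0$ in (7). The penalty and both entries of the maximum vanish.

*Case $k\ge2$.* Take $\theta=s^o$ in (5). Then

$$\operatorname{pen}(s^o)+hx=2kt_+^2+2t_-^2\le k(2t_+^2+t_-^2)\le k(t_++t_-)^2.$$

*Case $k=1$.* Here $s-s^o\perp s^o$, and comparison with $0$ in (2) gives $\|s^o\|\ge t_++t_-$. Let $\Delta=t_+-t_-\le t_-$ and take

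$$\theta=(1+\Delta/\|s^o\|)\,s^o.$$

Then $\|\theta-s\|^2=\|s^o-s\|^2+\Delta^2$ and $\operatorname{pen}(\theta)=2t_+^2$. Also $t=t_-$ and $\|\theta\|-2t\ge2\Delta$. The maximum in (7) is therefore at most the nonnegative number $2t_-^2-2\Delta^2$. Hence

$$\|\hat s-s\|^2-\|s^o-s\|^2\le2t_+^2+2t_-^2-\Delta^2=(t_++t_-)^2.\qquad\square$$

We turn to optimality. Call a sequence of libraries $\mathcal L_n$ in $\mathbb R^n$ *spread* if $\mathcal M$ contains $M^{1-o(1)}$ vectors whose pairwise inner products are at most $\eta_n$, where $\eta_n\to0$.

Every sequence with $\log M\sim\log n$ is spread, since one basis supplies the vectors. This covers wavelet packets and local cosines. Unions of independent random bases give spread libraries of any polynomial size.

**Theorem 4.** *Let $z\sim N(0,\sigma^2I)$ and $\beta>0$, and let $\tilde s=\tilde s_n$ be any estimators.*

*(a) Suppose that $\mathcal L_n$ is spread and that, for every $s$, $\|\tilde s-s\|^2\le C_n\mathcal R^\star(s,\mathcal L_n)$ with probability at least $1-e/M^\beta$. Then $\liminf C_n/\log M\ge\gamma(\beta)$.*

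*(b) Suppose that $\log M\sim\log n$ and $1\le k=n^{o(1)}$. Suppose also that, whenever $N(s)\le k$, $\|\tilde s-s\|^2\le C_nk\sigma^2$ with probability at least $1-e/M^{\beta k}$. Then $\liminf C_n/\log M\ge2(1+\sqrt\beta)^2$.*

*Proof.* Assume $\sigma=1$ and $C_n\ge1$. Write $P_s$ for the law of $s+z$ and $\Phi$ for the normal distribution function. The Neyman–Pearson lemma gives

$$\|s-s'\|\ge\Phi^{-1}(P_s(A))-\Phi^{-1}(P_{s'}(A)).\tag{8}$$

Fix $\kappa\in(0,1)$ and put $\mu^2=C_n/(1-\kappa)$. In each part we bound $\mu$ from below, and the claim follows by letting $\kappa\to0$.

(a) Let $e_1,\dots,e_m$ be the vectors from the definition. Put $\delta=e/M^\beta$ and $A_i=\{\|\tilde s-\mu e_i\|^2\le C_n\}$. Since $\mathcal R^\star(\mu e_i,\mathcal L_n)\le1$, we have $P_{\mu e_i}(A_i)\ge1-\delta$. Each $A_i$ lies in $\{\tilde s\ne0\}$. This last event has $P_0$-probability at most $\delta$, because $\mathcal R^\star(0,\mathcal L_n)=0$.

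Suppose that $J$ of the events $A_i$ occur together. The corresponding points $\mu e_i$ have mean squared distance at least $\mu^2(1-\eta_n)(1-1/J)$ from their centroid, and hence from $\tilde s$. This forces $J\le2/\kappa$ for large $n$. So some $i$ has $P_0(A_i)\le2\delta/(\kappa m)$, and (8) yields

$$\mu\ge\big(\sqrt{2\beta}+\sqrt{2(1+\beta)}-o(1)\big)\sqrt{\log M}.$$

(b) We use the classical prior with one spike per block. In one basis of the library, choose $k$ disjoint blocks of $\lfloor n/k\rfloor$ vectors. Let $\xi$ be the sum of one vector from each block, chosen uniformly and independently. Put

$$\tau=\min\big(\mu,(1-\kappa)\sqrt{2\log n}\big),\qquad y=\tau\xi+z.$$

Let $p$ be the posterior probability of the true position in the first block. Posterior weights increase with the observed coordinate, and the number of coordinates in the block exceeding the true one tends to infinity in probability. Thus $\mathbb Ep\to0$, and

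$$\mathbb E\|\mathbb E[\xi|y]\|^2=\mathbb E\langle\xi,\mathbb E[\xi|y]\rangle=k\,\mathbb Ep=o(k).$$

Let $u(y)$ be a unit vector whose span contains $\tilde s(y)$. The coordinates of $\xi$ are nonnegative, so $\mathbb E|\langle u,\xi\rangle|\le\mathbb E\|\mathbb E[\xi|y]\|=o(\sqrt k)$.

On $A_\xi=\{\|\tilde s-\mu\xi\|^2\le C_nk\}$ we have $\langle u,\xi\rangle^2\ge\kappa k$. Hence, for large $n$, some value of $\xi$ satisfies $P_{\tau\xi}(A_\xi)\le1/2$. On the other hand, $P_{\mu\xi}(A_\xi)\ge1-e/M^{\beta k}$. By (8),

$$\mu-\tau\ge(1-o(1))\sqrt{2\beta\log M}.$$

In particular $\tau<\mu$, so $\tau=(1-\kappa)\sqrt{2\log n}$, which gives the required bound. $\square$

**Parameter improvements.** Take $\beta=1$ and let $\varepsilon\to0$ slowly. Theorems 3 and 4(a) show that the best factor in (1) for spread libraries is

$$(6+4\sqrt2+o(1))\log M.$$

The gain is also nonasymptotic. For $\varepsilon=1/3$, that is, with 144 runs, the factor is at most $14.5+26.3\log M$, against $64+320\log M$ in Theorem 1. With this choice $\Lambda<\Lambda'$. Since $N(T_\Lambda(s))$ is nonincreasing in $\Lambda$ by (2), we get $j_0\ge j_0'$. Thus the leading constant and the threshold both decrease, with no loss of confidence.

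For $N(s)\le k$ and $x=k\log M$, inequality (5) bounds the error by $(8k+4)(1+o(1))\sigma^2\log M$. The lower bound in Theorem 4(b) is $8k(1-o(1))\sigma^2\log M$. So the same estimator also has the optimal cost per coefficient when $k\to\infty$ in that range.

**Remark 1.** The estimator of [1, 2] cannot attain $\gamma(\beta)$ for all libraries, whatever its threshold. Let $\sigma=1$. Let $\mathcal L_n$ consist of the standard basis $(u_i)$ and its rotations by the angle $\vartheta=1/n$ in the planes $(u_1,u_j)$, so that $M=3n-2$. Suppose $T_\Gamma(y)$ satisfies the hypothesis of Theorem 4(a).

Taking $s=0$ shows that $P(\max_jz_j^2>\Gamma)\le e/M^\beta$. Now fix $0<\beta'<\beta$, and put $\tau^2=2(1+\beta')\log n$ and $s=(2\tau/\sin\vartheta)u_1$. With probability $n^{-\beta'-o(1)}\gg M^{-\beta}$, we have $|z_1|\le1$, all $z_j^2\le\Gamma$, and $z_j>\tau+1$ for some $j\ge2$. For large $n$, the vector $v=u_1\cos\vartheta+u_j\sin\vartheta$ then satisfies $\langle y,v\rangle>y_1>0$.

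The map $T_\Gamma$ projects on the span of a subset $S$ of a basis maximizing $\|P_Sy\|^2-\Gamma|S|$. Any such span that contains $u_1$ is a coordinate subspace, so it scores at most $y_1^2-\Gamma$ and loses to $\{v\}$. Every other span is at distance at least $2\tau$ from $s$. Hence $\liminf C_n/\log M\ge8(1+\beta)>\gamma(\beta)$.

## 5. Expected Error and Sub-Gaussian Noise

Integrating (5) gives the constant $4$ in expectation, as in Theorem 2. We now go below that value.

Let $F_j$ be finitely many affine subspaces of $\mathbb R^n$, with dimensions $d_j$ and weights $\pi_j>0$ such that $\sum_j\pi_j\le1$. For $\varepsilon\in(0,1)$ set

$$c=\frac{2.58}{(1-\varepsilon)^2},\qquad c'=4c+\frac3\varepsilon,$$

$$\mathcal O(s)=\min_j\Big\{\operatorname{dist}(s,F_j)^2+c\,\sigma^2\Big(\log\frac1{\pi_j}+2d_j\log\frac1\varepsilon\Big)\Big\}.$$

**Theorem 5.** *There is a Borel estimator $\check s=f(y)$ such that, for every $s\in\mathbb R^n$ and every $z\in SG(\sigma)$,*

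$$\mathbb E\exp\Big(\frac{\|\check s-s\|^2-\mathcal O(s)}{c'\sigma^2}\Big)\le1.\tag{9}$$

*In particular, $\mathbb E\|\check s-s\|^2\le\mathcal O(s)$, and $\|\check s-s\|^2\le\mathcal O(s)+c'\sigma^2x$ with probability at least $1-e^{-x}$.*

*Proof.* Rescale so that $\sigma^2=300/301$. With $q=1-\varepsilon$, put

$$c_1=c\sigma^2=\frac{18}{7q^2},\qquad c_2=c'\sigma^2\ge4c_1+\frac2\varepsilon.$$

By Lemma 2, we can round $y$ at random to a point $\tilde y$ of a fixed lattice $\mathcal Y$ in such a way that $\tilde y-s\in SG(1)$. It is enough to find $\varphi:\mathcal Y\to\mathbb R^n$ for which $\varphi(\tilde y)$ satisfies (9). Jensen's inequality then gives (9) for $f(y)=\mathbb E[\varphi(\tilde y)|y]$. From now on $y$ denotes a point of $\mathcal Y$.

A *state* is a triple $\omega=(s,P,P')$. Here $P$ is a law on $\mathcal Y$ under which $y-s\in SG(1)$, and $P'\ll P$ is a law with finite support. Draw $\omega$ from any finitely supported prior $\mu$, draw $y$ from $P'$, and let $D=\mathbb E\,\mathrm{KL}(P'\|P)$. The main part of the proof is the Bayes bound

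$$\mathbb E\|\mathbb E[s|y]-s\|^2\le\mathbb E\,\mathcal O(s)+c_2D.\tag{10}$$

*Step 1: the chain.* Let $\omega_0\sim\mu$. Given $\omega_t$, draw $y_t$ from its law $P'$. Given $y_t$, draw $\omega_{t+1}$ from the posterior. The chain is stationary, and $(\omega_1,y_0)$ has the same law as $(\omega_0,y_0)$.

Let $K$ be the transition operator of $(\omega_t)$ on $L^2(\mu;\mathbb R^n)$, and write $(\cdot,\cdot)$ for the inner product of that space. Since

$$(g,Kg')=\mathbb E\big\langle\mathbb E[g|y],\mathbb E[g'|y]\big\rangle,$$

the operator $K$ is self-adjoint with spectrum in $[0,1]$. This is a familiar property of the two-stage Gibbs sampler [19]. Viewing $s$ as a function of the state, the left side of (10) equals $(s,(I-K)s)$.

Let $j(\omega)$ attain the minimum in $\mathcal O(s)$, and let $\theta(\omega)$ be the point of $F_{j(\omega)}$ nearest to $s$. Put $m(\omega)=\mathbb E_{P'}(y-s)$. Inequality (15) in Appendix A, applied to $G=\langle y-s,m\rangle$, gives $(m,m)\le2D$.

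For $t\ge1$ define

$$u_t=\theta(\omega_t)-(K^t\theta)(\omega_0),\qquad z_0=y_0-s(\omega_0).$$

Then $\mathbb E[u_t|\omega_0]=0$, and

$$\mathbb E\|u_t\|^2=(\theta,(I-K^{2t})\theta),\qquad\mathbb E\langle z_0,u_t\rangle=(s+m,(I-K)K^{t-1}\theta).\tag{11}$$

For the second identity, note that

$$\mathbb E\langle z_0,u_t\rangle=\mathbb E\langle y_0,u_t\rangle=\mathbb E\langle y_0,K^{t-1}\theta(\omega_1)\rangle-\mathbb E\langle y_0,K^t\theta(\omega_0)\rangle,$$

and replace $(\omega_1,y_0)$ by $(\omega_0,y_0)$ in the first term.

*Step 2: the entropy is paid once.* Write $j_t=j(\omega_t)$, and let $H_t=H(j_t|\omega_0)$ be the conditional Shannon entropy, so that $H_0=0$. Conditioning further on $\omega_1$, and using the Markov property and stationarity, we find

$$I(y_0;j_t|\omega_0)=H_t-H(j_t|\omega_0,y_0)\le H_t-H_{t-1}.$$

Such entropy increments are a standard tool for random walks [18]. Summing,

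$$\sum_{t=1}^4I(y_0;j_t|\omega_0)\le H_4\le H(j(\omega))\le\mathbb E\log(1/\pi_{j(\omega)}).\tag{12}$$

Next we bound correlation by information, in the manner of [16, 17]. Fix $\alpha>0$ and condition on $(\omega_0,j_t)$. Then $\alpha u_t$ lies in the fixed affine subspace $\alpha(F_{j_t}-K^t\theta(\omega_0))$.

Apply (15) to the supremum in Lemma 1 for this subspace, comparing the conditional law of $y_0$ with the law $P$ of the state $\omega_0$. By the chain rule, the mean of the resulting divergences is $I(y_0;j_t|\omega_0)+D$. Therefore

$$\alpha\,\mathbb E\langle z_0,u_t\rangle-\frac{\alpha^2}{2q}\mathbb E\|u_t\|^2\le I(y_0;j_t|\omega_0)+D+\frac12\mathbb E\,d_{j(\omega)}\log\frac1\varepsilon.\tag{13}$$

*Step 3: combining four times.* Let $a_1,\dots,a_4$ and the polynomials $p,\phi,\psi$ be those of Lemma 4. Use (13) with $\alpha=2a_t/c_1$, sum over $t$, and multiply by $c_1$. Since $2/(c_1q)=7q/9$, relations (11) and (12) and Lemma 4 give

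$$2(s+m,\phi(K)\theta)-q(\theta,\psi(K)\theta)\le c_1\,\mathbb E\Big[\log\frac1{\pi_{j(\omega)}}+2d_{j(\omega)}\log\frac1\varepsilon\Big]+4c_1D.\tag{14}$$

Put $r=s-p(K)\theta$. Expanding, with $\phi=1-\lambda p$ and $\psi=1-\lambda p^2$, we get the identity

$$(s,(I-K)s)-(s-\theta,s-\theta)=2(s,\phi(K)\theta)-(\theta,\psi(K)\theta)-(r,Kr).$$

Here $(r,Kr)\ge0$. Also, since $\phi^2\le\psi$ on $[0,1]$,

$$-2(m,\phi(K)\theta)-\varepsilon(\theta,\psi(K)\theta)\le(m,m)/\varepsilon\le2D/\varepsilon.$$

Adding this to (14) and using the identity proves (10).

*Step 4: one estimator for all states.* For a state $\omega$ define

$$g_\omega(\varphi)=\mathbb E_{P'}\|\varphi(y)-s\|^2-\mathcal O(s)-c_2\,\mathrm{KL}(P'\|P).$$

This is a differentiable convex function of finitely many values of $\varphi$. The noiseless states $(y,\delta_y,\delta_y)$ give the constraints $\|\varphi(y)-y\|^2\le\mathcal O(y)$ for $y\in\mathcal Y$. These define a set $\mathcal C$ that is compact in the product topology.

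Take any finite set of states, and add the noiseless states at all points in the supports of their laws $P'$. Then $\max_\omega g_\omega$ is coercive in the values involved, so it has a minimizer $\varphi^*$. By the optimality condition for a finite maximum, some probability $\mu$ on the states attaining the maximum satisfies $\sum\mu_\omega\nabla g_\omega(\varphi^*)=0$. Hence

$$\max_\omega g_\omega(\varphi^*)=\min_\varphi\sum_\omega\mu_\omega g_\omega(\varphi)\le0,$$

where the inequality is (10). Extended by $\varphi^*(y)=y$ at the other points, $\varphi^*$ belongs to $\mathcal C$. By compactness, a single $\varphi$ satisfies $g_\omega(\varphi)\le0$ for all states.

Finally fix $s$ and $P$, and put $G=(\|\varphi-s\|^2-\mathcal O(s))/c_2$. For a finite $A\subset\mathcal Y$ with $P(A)>0$, take $P'$ proportional to $\mathbf 1_Ae^GP$. The inequality $g_\omega(\varphi)\le0$ becomes $\mathbb E_P[\mathbf 1_Ae^G]\le1$. Letting $A$ increase to $\mathcal Y$ proves (9). The last two claims follow from the inequalities of Jensen and Markov. $\square$

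**Parameter improvements.** For a library, take the spans of all $S\subset\mathcal M$, with $\pi_S=e^{-1}M^{-|S|}$. With $\Lambda''=c\,\sigma^2\log(M/\varepsilon^2)$, Theorem 5 and (2) give

$$\mathbb E\|\check s-s\|^2\le\min_{\mathcal B\in\mathcal L}\sum_i\min(s_i^2[\mathcal B],\Lambda'')+c\,\sigma^2.$$

Choosing $\varepsilon=1/\log M$, we obtain, uniformly over libraries, signals and noise laws,

$$\mathbb E\|\check s-s\|^2\le(2.58+o(1))\big(\sigma^2+\mathcal R^\star(s,\mathcal L)\log M\big).$$

No constant below $2$ is possible, already for one basis and Gaussian noise [3].

For fixed vectors $\theta_j$, take $F_j=\{\theta_j\}$ and $\varepsilon=1/300$. The bound in expectation of Theorem 2 improves to

$$\mathbb E\|\check s-s\|^2\le\min_j\{\|\theta_j-s\|^2+2.6\,\sigma^2\log(1/\pi_j)\}.$$

## 6. Discussion

Using only $t=1$ in the proof of Theorem 5 gives back the constant $4$. One then needs $1-\lambda^2\le2(1-\lambda)$, which is tight only for eigenvalues of $K$ near $1$. Those components of the signal persist along the chain, so the later times constrain them further. By (12), this costs no additional entropy.

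Three questions remain. The optimal constant for the expected error over $SG(\sigma)$ lies in $[2,2.58]$, and we have not determined it. The estimator of Theorem 5 comes from a compactness argument, and we have no fast algorithm for it. Finally, the lower bound $\gamma(\beta)$ holds for every $\beta>0$, but we have shown it to be attained only for $\beta\ge1/3$.

## Appendix A. Noise Results

We use the Gibbs variational inequality: for laws $P'\ll P$,

$$\mathbb E_{P'}G\le\mathrm{KL}(P'\|P)+\log\mathbb E_Pe^G.\tag{15}$$

The next lemma rests on the usual Gaussian linearization of a quadratic form, as in [20].

**Lemma 1.** *Let $z\in SG(\sigma)$, let $q=1-\varepsilon\in(0,1)$, and let $F$ be an affine subspace of dimension $d$. Then*

$$\mathbb E\exp\sup_{v\in F}\Big\{\langle z,v\rangle-\frac{\sigma^2\|v\|^2}{2q}\Big\}\le\varepsilon^{-d/2}.$$

*Proof.* Assume $\sigma=1$, and write $F=w+V$ with $V$ linear and $w\perp V$. The supremum equals

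$$\langle z,w\rangle-\frac{\|w\|^2}{2q}+\frac q2\|P_Vz\|^2.$$

If $g$ is an independent standard Gaussian vector in $V$, then $e^{q\|P_Vz\|^2/2}=\mathbb E_ge^{\sqrt q\langle z,g\rangle}$. Integrating first in $z$, the expectation is at most

$$e^{-\|w\|^2/(2q)}\,\mathbb E_ge^{(\|w\|^2+q\|g\|^2)/2}\le(1-q)^{-d/2}.\qquad\square$$

**Lemma 2.** *Let $y-s\in SG(\sigma)$. Given $y$, round its coordinates independently to adjacent points of $\eta\mathbb Z$, so that $\mathbb E[\tilde y|y]=y$. Then $\tilde y-s\in SG(\sqrt{\sigma^2+\eta^2/4})$.*

*Proof.* Hoeffding's lemma gives $\mathbb E[e^{\langle u,\tilde y-y\rangle}|y]\le e^{\eta^2\|u\|^2/8}$. Multiply by $e^{\langle u,y-s\rangle}$ and take expectations. $\square$

## Appendix B. Intermediate Results

The first lemma adapts the analysis of greedy $Q$-aggregation in [9].

**Lemma 3.** *The output of (3) satisfies (6) for every $\theta\in\mathbb R^n$.*

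*Proof.* For a finitely supported probability $\rho$ on $\mathbb R^n$ with mean $\bar\rho$, put

$$V(\rho)=\int\|\theta'-\bar\rho\|^2d\rho(\theta'),\qquad Q(\rho)=\|\bar\rho-y\|^2+\tfrac12V(\rho)+\int\operatorname{pen}\,d\rho.$$

Expanding the squares gives

$$Q((1-\alpha)\rho+\alpha\delta_\theta)=(1-\alpha)Q(\rho)+\alpha Q(\delta_\theta)-\tfrac12\alpha(1-\alpha)\|\bar\rho-\theta\|^2.\tag{16}$$

Let $\rho_0=\delta_0$ and $\rho_l=(1-\alpha_l)\rho_{l-1}+\alpha_l\delta_{\theta_l}$. Then $\bar\rho_l=x_l$, and $\theta_l$ minimizes (16) for $\rho=\rho_{l-1}$ and $\alpha=\alpha_l$.

Bound this minimum by the average over $\theta\sim\nu$, for any finitely supported $\nu$. Since $\int Q(\delta_\theta)d\nu=Q(\nu)+V(\nu)/2$ and $\int\|\bar\rho-\theta\|^2d\nu\ge V(\nu)$,

$$Q(\rho_l)-Q(\nu)\le(1-\alpha_l)\big(Q(\rho_{l-1})-Q(\nu)\big)+\tfrac12\alpha_l^2V(\nu).$$

As $\alpha_1=1$, induction gives $Q(\rho_l)-Q(\nu)\le2V(\nu)/(l+1)$.

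Write $\rho=\rho_L$, $d=\|\hat s-\theta\|$ and $a=\varepsilon/2$, so that $2/(L+1)\le a^2/2$. Take $\nu=(1-a)\rho+a\delta_\theta$, for which $V(\nu)\le V(\rho)+d^2$. Using (16) and dividing by $a$,

$$Q(\rho)\le Q(\delta_\theta)-\tfrac12(1-a)d^2+\tfrac a2\big(V(\rho)+d^2\big).$$

Because $V(\rho)+d^2=\int\|\theta'-\theta\|^2d\rho(\theta')$, it follows that

$$\|\hat s-y\|^2+\int\Big[\operatorname{pen}(\theta')+\frac q2\|\theta'-\theta\|^2\Big]d\rho(\theta')\le\|\theta-y\|^2+\operatorname{pen}(\theta).$$

Substituting $y=s+z$ turns this into

$$\|\hat s-s\|^2\le\|\theta-s\|^2+\operatorname{pen}(\theta)+\int(W-\operatorname{pen})\,d\rho,$$

which implies (6). $\square$

**Lemma 4.** *Let $(a_1,a_2,a_3,a_4)=(1,\frac3{10},\frac2{10},\frac1{10})$ and*

$$p(\lambda)=\frac{7+\lambda+\lambda^2+\lambda^3}{10},\qquad\phi=1-\lambda p,\qquad\psi=1-\lambda p^2.$$

*Then, on $[0,1]$,*

$$\sum_ta_t(1-\lambda)\lambda^{t-1}=\phi,\qquad\phi^2\le\psi,\qquad\frac79\sum_ta_t^2(1-\lambda^{2t})\le\psi.$$

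*Proof.* The identity follows by expansion. Since $0\le p\le1$, we have $\psi-\phi^2=\lambda p(2-p-\lambda p)\ge0$. For the last claim,

$$900\Big(\psi-\frac79\sum_ta_t^2(1-\lambda^{2t})\Big)=(1-\lambda)\big(102-339\lambda+235\lambda^2+100\lambda^3+19\lambda^4-8\lambda^5+2\lambda^6-7\lambda^7\big).$$

In the last factor, the terms of degree at least four have a nonnegative sum on $[0,1]$. Also $100\lambda^3\ge100\lambda^2-25\lambda$. That factor is therefore at least $102-364\lambda+335\lambda^2$, which is positive because $364^2=132496<136680=4\cdot102\cdot335$. $\square$
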